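# FACETS OF THE KNAPSACK POLYTOPE IN RANDOM 0–1 PROGRAMS: THE SHARE OF THE GAP CLOSED BY LIFTED COVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider 0–1 programs with $n$ variables and a fixed number $m$ of knapsack rows. Weights and profits are independent and uniform on $[0,1]$, and the capacities are $\beta n$ with $0<\beta<1/2$. All statements hold with probability tending to 1 as $n\to\infty$. We find the leading term of the integrality gap, and show that all facets of the $m$ knapsack polytopes together close a share $1/m^2+o(1)$ of it. The valid inequalities of these polytopes with integer coefficients bounded by $n^\theta$, $0<\theta\le1$, close a share $\theta^2/m^2+o(1)$.

The facets associated with minimal covers, characterized by Balas and Zemel, close a vanishing share. By contrast, if variables may be lifted both up and down, in any order, then a single sequentially lifted cover facet of a single row attains each of the above limits. For $m=1$, one such facet closes all but a vanishing share of the gap.

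## 1. Introduction and preliminaries

Every row of a 0–1 program is a knapsack constraint, so every facet of its knapsack polytope is a cutting plane for the program. Balas and Zemel [1] characterized the facets associated with minimal covers, and lifted covers have been standard cuts since the work of Crowder, Johnson and Padberg [4]. A characterization, however, does not say what the facets are worth. How much of the integrality gap is closed by all the facets of the rows, and how much of that can be had from covers? We answer both questions, to leading order, in the random model of Lueker [13] and of Dyer and Frieze [6].

The results are stated below. In §2 we reduce the program to a small set of variables, its core. In §3 we treat the facets associated with minimal covers. In §4 we determine the gap and bound what all facets can achieve. Finally, in §5 we construct one lifted facet that attains this bound.

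Fix an integer $m\ge1$ and $0<\beta<1/2$. Consider

$$\max\Big\{p\cdot x\ \Big|\ \sum_{j=1}^n a_jx_j\le\beta n\mathbf 1,\ x\in\{0,1\}^n\Big\},\tag{1}$$

where the items $(a_j,p_j)$ are independent and uniform on $[0,1]^m\times[0,1]$. Let $P_i$ be the convex hull of the 0–1 points satisfying row $i$. Let $z_{IP}$ be the value of (1), and $z_{LP}$ that of its linear relaxation. If $z(\mathcal F)$ is the value of the relaxation after a family $\mathcal F$ of valid inequalities is added, the *share* of $\mathcal F$ is

$$\operatorname{sh}(\mathcal F)=\frac{z_{LP}-z(\mathcal F)}{z_{LP}-z_{IP}}.$$

A *minimal cover* of a row is a minimal set $S$ of items whose weight exceeds the capacity. As in [1], a facet is *associated with* $S$ if it has the form

$$\sum_{j\in S}x_j+\sum_{j\notin S}\alpha_jx_j\le|S|-1.\tag{2}$$

The $\alpha_j$ may be fractional, so both sequential and simultaneous liftings are included. We compare three families:

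* $\mathcal M$, the facets (2) of $P_1,\dots,P_m$, for all minimal covers;
* $\mathcal K$, all facets of $P_1,\dots,P_m$;
* $\mathcal K_\theta$, all inequalities $\alpha\cdot x\le\alpha_0$ that are valid for some $P_i$ and have $\alpha\in\mathbb Z^n$, $\|\alpha\|_\infty\le n^\theta$.

We also use sequential lifting in its general form (see [3], [14]). Fix each variable outside a set $S$ at a value $z_j\in\{0,1\}$, so that $S$ is a minimal cover of what remains of the row. Start from

$$\Delta(x)=|S|-1-\sum_{j\in S}x_j\ge0,$$

and release the fixed variables one at a time. When $x_j$ is released, the enlarged face of the cube must contain a feasible 0–1 point with $x_j\ne z_j$. One adds to $\Delta$ the least multiple of $|x_j-z_j|$ that keeps $\Delta\ge0$ valid on that face. The step is an *up-lifting* if $z_j=0$ and a *down-lifting* if $z_j=1$. The result is a facet with integer coefficients, which we call a *general lifted cover facet*. Padberg's procedure [15], studied in [1], is the case $z=0$.

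For $\lambda\in\mathbb R^m_+$ and $a$ uniform on $[0,1]^m$, put

$$w(\lambda)=E\big[a\,(1-\lambda\cdot a)_+\big],\qquad D_\lambda=\{a\in[0,1]^m\mid\lambda\cdot a\le1\}.$$

Exactly one positive multiple $\bar\lambda$ of $\mathbf 1$ satisfies $w(\bar\lambda)=\beta\mathbf 1$. Define

$$L=\ln n,\qquad\tau=\frac{3}{2\pi^2\operatorname{vol}D_{\bar\lambda}}\cdot\frac{L^2}{n}.$$

For $m=1$, $\operatorname{vol}D_{\bar\lambda}=\min\{1,\sqrt{6\beta}\}$. The following theorems concern (1) with $m$ and $\beta$ fixed; "w.h.p." means with probability tending to 1.

**Theorem 1.** *W.h.p. $z_{LP}-z_{IP}=(1+o(1))\,m^2\tau$.*

**Theorem 2.** *W.h.p. $\operatorname{sh}(\mathcal M)=O\big((\ln\ln n)^4/(\ln n)^2\big)$.*

**Theorem 3.** *W.h.p. $\operatorname{sh}(\mathcal K)=1/m^2+o(1)$. For each fixed $0<\theta\le1$, w.h.p. $\operatorname{sh}(\mathcal K_\theta)=\theta^2/m^2+o(1)$.*

**Theorem 4.** *For each fixed $0<\theta\le1$, w.h.p. $P_1$ has a general lifted cover facet that belongs to $\mathcal K_\theta$ and by itself has share at least $\theta^2/m^2-o(1)$.*

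The order of the gap is classical. The bound $O(L^2/n)$ is due to Lueker [13] for one row and to Dyer and Frieze [6] for fixed $m$. Goldberg and Marchetti-Spaccamela [7] gave a lower bound for one row. For later developments see [2], [5]. We use the method of [6] and [13], which fills the slack by changing variables of small reduced cost, but we need the exact constant.

Hunsaker and Tovey [11] showed that up-lifted covers do not prevent exponential search trees on a different random class, due to Chvátal. Computational comparisons of up-lifting, down-lifting and exact knapsack separation appear in [8], [12]. We know of no earlier determination of the shares above. That alternating up- and down-lifting can make coefficients grow geometrically is known from complexity results [3], [9], and we use this idea in §5.

Below, $c$ denotes a positive constant that may change from line to line. Constants may depend on all fixed parameters.

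## 2. The core of a random program

Given $\lambda\ge0$, let $x^0_j=1$ if $p_j>\lambda\cdot a_j$, and $x^0_j=0$ otherwise. Put

$$r_j=|p_j-\lambda\cdot a_j|,\qquad t_j=(1-2x^0_j)a_j,\qquad f=\beta n\mathbf 1-\sum_ja_jx^0_j.$$

Let $T$ be the matrix with columns $t_j$, and $T_i$ its $i$th row. We identify $x\in[0,1]^n$ with its vector of *flips* $y_j=|x_j-x^0_j|$. The slack of $x$ is $\sigma(x)=f-Ty$, and $p\cdot x$ equals a constant minus

$$\operatorname{loss}(x)=\lambda\cdot\sigma(x)+r\cdot y.$$

Let $x^*$ be optimal for the linear relaxation. Let $\mathcal G$ be the set of points of $n^{-1}\mathbb Z^m$ within distance $L^2/\sqrt n$ of $\bar\lambda$, so that $|\mathcal G|=O(n^{m/2}L^{2m})$.

**Lemma 1.** *W.h.p. there is $\lambda\in\mathcal G$ with $\|f\|_\infty\le k_0\le L$ and $0\le\operatorname{loss}(x^*)\le mk_0/n$, where $k_0$ is the number of items with $r_j\le m/n$.*

*Proof.* By the Vapnik–Chervonenkis inequality [16], w.h.p.

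$$\sum_ja_jx^0_j=nw(\lambda)+O(\sqrt n\,L)$$

uniformly in $\lambda\ge0$. Let $\lambda^*$ be dual optimal. Almost surely at most $m$ items have $p_j=\lambda^*\cdot a_j$, so

$$\sigma(x^*)=n\big(w(\bar\lambda)-w(\lambda^*)\big)+O(\sqrt n\,L).$$

Put $d=\lambda^*-\bar\lambda$. Complementary slackness gives $d\cdot\sigma(x^*)\le0$. On the other hand,

$$(d\cdot a)\big[(1-\bar\lambda\cdot a)_+-(1-\lambda^*\cdot a)_+\big]$$

is nonnegative, and is at least $\min\{(d\cdot a)^2,|d\cdot a|/2\}$ when $\bar\lambda\cdot a\le1/2$. Hence

$$d\cdot\big(w(\bar\lambda)-w(\lambda^*)\big)\ge c\min\{\|d\|^2,\|d\|\}.$$

It follows that $\|d\|=O(L/\sqrt n)$. In particular $\lambda^*>0$ and $\sigma(x^*)=0$.

Round $\lambda^*$ to $\lambda\in\mathcal G$. Then $x^*$ and $x^0$ differ only where $r_j\le m/n$, which gives the bounds on $f$ and on the loss. For fixed $\lambda$,

$$\Pr(k_0\ge k)\le(2m)^k/k!,\tag{3}$$

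so w.h.p. $k_0\le L$ throughout $\mathcal G$. Q.E.D.

The *core* is the list of the pairs $(r_j,t_j)$ with $r_j\le L^4/n$. For $\lambda\in\mathcal G$, define a *reference model* in which the following choices are all independent:

* each item is in the core with probability $2\operatorname{vol}(D_\lambda)L^4/n$;
* a core item has $r_j$ uniform on $[0,L^4/n]$ and $t_j$ uniform on $D_\lambda\cup(-D_\lambda)$;
* $f$ is uniform on $[-L,L]^m$.

A property of $\lambda$, the core and $f$ is *typical* if it fails in this model with probability $O(L^{-4m})$, uniformly in $\lambda\in\mathcal G$. It may involve further independent random choices.

Fix $0<\varepsilon<1$ such that, for large $n$, $\lambda\cdot a\le1/2$ whenever $\lambda\in\mathcal G$ and $a\in[0,\varepsilon]^m$. The items in $[0,\varepsilon]^m\times[3/4,1]$ form the *first pool*. They lie outside the core and have $x^0_j=1$.

**Lemma 2.** *A typical property holds w.h.p. for the multiplier of Lemma 1.*

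*Proof.* Fix $\lambda\in\mathcal G$. The pair $(p_j-\lambda\cdot a_j,a_j)$ has density 1 on its support. Within the core, this support differs from that of the reference model by a set of volume $O(L^8/n^2)$. So the two laws of the core are at total variation distance $O(L^8/n)$.

W.h.p. the first pool has at least $cn$ items. Condition on its index set and on all other items. This fixes the core. The vector $f$ is then a constant minus a sum of at least $cn$ independent uniform points of $[0,\varepsilon]^m$, so it has density $O(n^{-m/2})$.

Thus the probability that the pool is this large, $\|f\|_\infty\le L$, and the property fails is $O(n^{-m/2}L^mL^{-4m})$. Summing over $\mathcal G$ gives $O(L^{-m})$. Q.E.D.

From now on $\lambda$ is the multiplier of Lemma 1. By (3), $k_0\le\ln L$ is typical. Therefore, w.h.p.,

$$\|f\|_\infty\le\ln L,\qquad z_{LP}-p\cdot x=\operatorname{loss}(x)-O\Big(\frac{\ln L}{n}\Big)\quad\text{for all }x.\tag{4}$$

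So it suffices to estimate minimum losses. When convenient, we prove typicality only for those $f$ that satisfy (4).

Number the core by increasing $r_j$, and put $\nu=2n\operatorname{vol}D_\lambda$. By Chernoff's bound, typically the core has $\Theta(L^4)$ items and

$$|\nu r_j-j|\le(j+L)^{3/4}\quad\text{for all core items }j.\tag{5}$$

**Lemma 3.** *Assume (5), and fix $\theta>0$.*

*(i) At most $n^{\theta+o(1)}$ 0–1 vectors $y$ on the core satisfy $r\cdot y\le(\theta^2+o(1))\tau$.*

*(ii) There is a family $Y_\theta$ of at least $n^\theta$ 0–1 vectors on the first $\lceil L^{1.05}\rceil$ items, each with $O(L)$ ones and $r\cdot y\le(\theta^2+o(1))\tau$. It does not depend on the $t_j$.*

*Proof.* A set $I$ of positive integers with sum $X$ has $|I|\le\sqrt{2X}$. By (5) and concavity,

$$\Big|\nu\sum_{j\in I}r_j-X\Big|\le|I|^{1/4}(X+|I|L)^{3/4}=o(X+L^2).$$

The number of sets of positive integers with sum at most $X$ is $\exp\big((1+o(1))\pi\sqrt{X/3}\big)$; see [10]. Since $\nu\tau\sim3L^2/\pi^2$, this proves (i). It also gives (ii), apart from the restriction on the support.

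A set with sum $O(L^2)$ has $O(L^{0.95})$ elements above $L^{1.05}$. Deleting them is an $n^{o(1)}$-to-one map, and this factor is absorbed by enlarging the $o(1)$. Q.E.D.

## 3. Facets associated with minimal covers

The coefficient bounds of [1] keep a facet (2) from following the weights of light items. This is enough to make the whole class weak.

*Proof of Theorem 2.* (a) W.h.p. no interval of length $\beta/2$ contains $\beta n$ of the weights of a row. Fix a row, a minimal cover $S$ and a facet (2), and put $\alpha_j=1$ on $S$. All $\alpha_j$ are nonnegative. Let $H=\lceil2/\beta\rceil$. We claim that

$$\alpha_j\le H\ \text{ for all }j,\qquad\alpha_j\in\{0,1\}\ \text{ if }j\text{ has weight at most }\beta/2.\tag{6}$$

Both statements are instances of [1, Proposition 4], and can be checked directly. The set $S$ contains more than $\beta n/2$ items of weight at least $\beta/2$. Replacing $H+1$ of them by any $j\notin S$ gives a feasible set, so $\alpha_j\le H$.

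Also $|S|>\beta n$, so the largest and smallest weights in $S$ differ by at least $\beta/2$. Replacing the heaviest item of $S$ by an item $j\notin S$ of weight at most $\beta/2$ therefore gives a feasible set. Hence $\alpha_j=0$.

(b) Put $\varepsilon'=\min\{\beta/2,\varepsilon/(4H)\}$. In a given row, call an item *light* if its weight is in $[\varepsilon'/2,\varepsilon']$, and *heavy* if its weight is at least $\varepsilon/2$.

Let $C$ consist of the first $k=\lceil(\ln L)^2\rceil$ core items, and restrict $T$ to $C$. For any fixed $\delta>0$, the following hold in the reference model with probability $1-e^{-\Omega(k)}$, hence typically:

* $r_k=O(k/n)$;
* $TT^{\mathsf T}\succeq ckI$, with $c$ independent of $\delta$;
* $\|T\mathbf 1\|\le\delta k$;
* every row has at least $ck$ light and $ck$ heavy items in $C$.

Define $\hat y=0$ outside $C$, and on $C$ put

$$\hat y=\tfrac12\mathbf 1+T^{\mathsf T}(TT^{\mathsf T})^{-1}\big(f-\tfrac12T\mathbf 1\big).$$

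By (4), for small $\delta$ the corresponding point $\hat x$ has $\hat x_j\in[1/3,2/3]$ on $C$. Its slack is zero and its loss is $O(k^2/n)$.

(c) We show that $\hat x$ satisfies (2). First we change it on $C$ so that the weight in the given row falls by at least 1, while $\alpha\cdot x$ does not fall.

If at least half of the light items have $\alpha_j=0$, set those variables to 0. Otherwise, by (6), at least half have $\alpha_j=1$. Raise those by a total of $4H/\varepsilon$, and lower the heavy ones by a total of $4/\varepsilon$. Then $\alpha\cdot x$ does not fall, and the weight changes by at most $1-2$.

Now maximize $\alpha\cdot x$ over $[0,1]^C$, with the other variables fixed and with capacity $\beta n-1$. The value is at least $\alpha\cdot\hat x$, and an optimal vertex has at most one fractional coordinate. Rounding it up gives a 0–1 point that satisfies the row. So $\alpha\cdot\hat x\le|S|-1$.

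Hence $z_{LP}-z(\mathcal M)=O((\ln L)^4/n)$. Theorem 1, proved in the next section, completes the proof. Q.E.D.

## 4. The gap and the class of all facets

An integer solution must fill all $m$ rows at once to precision about $1/n$, which takes about $n^m$ candidates. A point of $\bigcap_iP_i$ may use different candidates for different rows, so about $n$ should suffice. By Lemma 3, the corresponding losses are $m^2\tau$ and $\tau$. The main difficulty is to make the $m$ convex combinations equal.

We work in the reference model, conditional on costs $r_j$ that satisfy (5).

**Lemma 4.** *Let $Z\subset\mathbb R^m$ be a fixed set of volume at least $L^{-O(1)}$, within distance $\rho$ of the origin, where $1\le\rho\le L^{1.1}$. Take $\lceil L^{1.3}\rceil$ core items. With probability at least $1-\exp(-cL^{1.2})$, some $O(\rho)$ of their vectors $t_j$ have their sum in $Z$.*

*Proof.* Some unit cube, with center $v$, contains a part $Z'$ of $Z$ of volume $L^{-O(1)}$.

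For every unit vector $\xi$ we have $\Pr(\xi\cdot t_j\ge c)\ge c$. So while the current sum is farther than a suitable constant from $v$, a new vector brings it closer by a positive constant with probability at least $c$. Scan the first half of the items and accept such vectors. With probability $1-\exp(-cL^{1.3})$, this uses $O(\rho)$ items and ends within a constant of $v$. It remains to hit a translate $Z''$ of $Z'$ that lies in a fixed ball.

Put $M=\lceil L^{0.1}\rceil$. Choose a large even constant $k$ such that $M^k\operatorname{vol}Z''\to\infty$, and such that a sum of $k$ vectors has density at least $c$ on that ball. This is possible because the density of $t_j$ is bounded below on $\pm[0,\varepsilon]^m$.

Take $k$ groups of $M$ new items. Let $X$ count the choices of one item from each group with sum in $Z''$. Each choice succeeds with the same probability $\pi_0\ge c\operatorname{vol}Z''$. Disjoint choices are independent. Since $t_j$ has bounded density, two distinct choices succeed together with probability $O(\pi_0^2)$. Thus

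$$\operatorname{Var}X\le EX+O(1/M)(EX)^2,$$

and $\Pr(X=0)\le1/2$. The second half of the items allows $cL^{1.2}$ independent trials. Q.E.D.

**Lemma 5.** *Let $T'$ consist of $d$ rows of $T$. Let $Y$ be a family of 0–1 vectors on the core, independent of $T$, and let $s^d|Y|\ge1$. Typically, every $Y'\subseteq Y$ satisfies*

$$\operatorname{vol}\big(T'Y'+[0,s]^d\big)\ge L^{-4m}\big(|Y'|/|Y|\big)^2.$$

*Proof.* Let $F(v)$ count the $y\in Y$ with $v-T'y\in[0,s]^d$. For $y\ne y'$, the vector $T'(y-y')$ has bounded density. Therefore

$$E\int F^2\le|Y|s^d+O(|Y|^2s^{2d})=O(|Y|^2s^{2d}).$$

By Markov's inequality, typically $\int F^2\le L^{4m}|Y|^2s^{2d}$. The integral of $F$ over the set in question is at least $|Y'|s^d$. Apply the Cauchy–Schwarz inequality. Q.E.D.

Divide the beginning of the core into consecutive blocks $I_1,J_1,I_2,J_2,I_3,J_3$, with $|I_k|=\lceil L^{1.05}\rceil$ and $|J_k|=\lceil L^{1.3}\rceil$. Each of their items has $r_j=O(L^{1.3}/n)$. So any $O(L^{0.6})$ of them cost $o(\tau)$, and all of them together cost $O(L^{2.6}/n)$.

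Let $Y^*_\theta$ be the set of $y\in Y_\theta$ with $\|Ty\|\le L^{0.6}$. By the inequalities of Hoeffding and Markov, typically $|Y^*_\theta|\ge|Y_\theta|/2$.*Proof of Theorem 1.* Apply Lemma 5 to $Y_m$ with $s=1/n$. Then apply Lemma 4 to $J_1$ and $Z=f-TY^*_m-[0,1/n]^m$. This gives a 0–1 point with slack in $[0,1/n]^m$ and loss at most $(m^2+o(1))\tau$.

Conversely, fix $\theta<m$. A feasible 0–1 point of loss at most $\theta^2\tau$ flips only core items, and has $f\in Ty+[0,O(\tau)]^m$. By Lemma 3(i), the vectors $f$ for which such a point exists have total volume at most $n^{\theta-m+o(1)}$. So typically there is none. Now use Lemma 2 and (4). Q.E.D.

**Lemma 6.** *Typically, for $k=2,3$ and every $v$ with $\|v\|\le L^{1.06}$, some 0–1 vector $u$ on $I_k\cup J_k$ has $\|Tu-v\|_\infty\le2n^{-2}$.*

*Proof.* Apply Lemma 5 to $Y=\{0,1\}^{I_k}$ with $s=n^{-2}$. Apply Lemma 4 to $J_k$ and $Z=v-TY-[0,s]^m$, for each of the $n^{O(1)}$ points $v\in n^{-2}\mathbb Z^m$ of norm at most $2L^{1.06}$. Q.E.D.

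**Proposition 1.** *Fix $0<\theta\le1$. W.h.p. there is $\tilde x\in\bigcap_iP_i$ with $\sigma(\tilde x)\in[0,n^{-\theta}]^m$ and $r\cdot\tilde y\le(\theta^2+o(1))\tau$.*

*Proof.* (a) We first find nearly equal points of the $P_i$, by the usual greedy proof of the approximate Carathéodory theorem. Put $s=n^{-\theta}$ and $N=\lceil L^{10}\rceil$, and let $\bar y$ be the mean of $Y^*_\theta$.

In each of $N$ rounds we choose $y^1,\dots,y^m\in Y^*_\theta$ and a single 0–1 vector $u$ on $J_1$ with $O(L^{0.6})$ ones. We require

$$f_i-T_i(y^i+u)\in[0,s],\qquad(y^i-\bar y)\cdot S_i\le1\qquad(i=1,\dots,m),\tag{7}$$

where $S_i$ is the sum of the vectors $y^i-\bar y$ from earlier rounds.

To see that this is possible, let $Y^i\subseteq Y^*_\theta$ be the set of vectors that meet the second condition. The function $(y-\bar y)\cdot S_i$ has mean zero on $Y^*_\theta$ and absolute value at most $N|I_1|$. Hence $|Y^i|\ge|Y^*_\theta|/(N|I_1|+1)$. By Lemma 5, applied to each row, the set

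$$Z=\prod_{i=1}^m\big(f_i-T_iY^i-[0,s]\big)$$

has volume at least $L^{-O(1)}$. We need $Tu\in Z$.

Given $f$ and the block $I_1$, there are at most $(N+1)^{m|I_1|+1}=\exp(O(L^{1.05}\ln L))$ possible values of $(S_1,\dots,S_m)$. By Lemma 4 and a union bound, typically a suitable $u$ exists for all of them.

Each round increases $\|S_i\|^2$ by at most $|I_1|+2$. So the average $\bar y^i$ of the chosen vectors $y^i$ satisfies $\|\bar y^i-\bar y\|_\infty\le L^{-4}$.

(b) Next we remove the discrepancy. Put $\mu=2L^{-4}$, and let $h^i$ be a random 0–1 vector on $I_1$ with mean

$$\tfrac12\mathbf 1+\frac{1-\mu}{\mu}(\bar y-\bar y^i)\in[0,1]^{I_1}.$$

For each outcome $(h^1,\dots,h^m)$, apply Lemma 6 to the vector with coordinates $v_i=f_i-T_ih^i-1/(2n)$. It gives a single $u'$ on $I_2\cup J_2$ such that, for every $i$, $h^i+u'$ has slack in $[0,1/n]$ in row $i$.

For row $i$, take $y^i+u$ from a uniformly random round with probability $1-\mu$, and take $h^i+u'$ with probability $\mu$. Every outcome has slack in $[0,s]$ in that row. The mean is

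$$\tilde y=(1-\mu)(\bar y+Eu)+\mu\big(\tfrac12\mathbf 1_{I_1}+Eu'\big),$$

which does not depend on $i$. Its cost is at most $r\cdot\bar y+o(\tau)$. Q.E.D.

*Proof of the upper bounds in Theorem 3.* Proposition 1 with $\theta=1$ gives a point of $\bigcap_iP_i$ of loss at most $(1+o(1))\tau$. This settles $\mathcal K$ and $\mathcal K_1$.

Let $\theta<\theta'<1$, and take $\tilde x$ from Proposition 1 for $\theta'$. We fill its slack by a move too small for $\mathcal K_\theta$ to detect.

Typically $J_1$ contains a set $J_0$ of $m$ items whose vectors $t_j$ are close to $\varepsilon$ times the unit vectors, and so form a matrix with bounded inverse. Let $X$ be the set of 0–1 points that flip only items of $J_0\cup I_2\cup J_2\cup I_3\cup J_3$ and have slack in $[0,1/n]^m$.

We claim that the affine hull of $X$ contains the $j$th coordinate direction for each $j\in J_0$. By Lemma 6 there is a sequence of flip vectors $h_0=0,h_1,\dots,h_M$, ending at the $j$th unit vector, with intermediate terms on $I_2\cup J_2$ and

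$$\|Th_{k+1}-Th_k\|_\infty\le5n^{-2}.$$

By Lemma 6 again, for each $k$ some $u_k$ on $I_3\cup J_3$ puts both $h_k+u_k$ and $h_{k+1}+u_k$ in $X$. Summing their differences proves the claim.

Let $\bar x$ be the barycenter of an affine basis of $X$; the basis has at most $L^2$ points. Put

$$x'=(1-L^{-4})\tilde x+L^{-4}\bar x,\qquad\hat x=x'+d,$$

where $d$ is supported on $J_0$ and makes the slack zero. Then $\|d\|_1=O(n^{-\theta'})$.

Consider $\alpha\cdot x\le\alpha_0$ in $\mathcal K_\theta$, where we may take $\alpha_0$ integral. It holds at $x'$. If it is tight at all the basis points, then $\alpha$ vanishes on $J_0$, and it holds at $\hat x$. Otherwise its slack at $x'$ is at least $L^{-6}$, while $|\alpha\cdot d|=O(n^{\theta-\theta'})$, so it again holds at $\hat x$.

The bounds $0\le x_j\le1$ belong to $\mathcal K_\theta$, so $\hat x$ is feasible for the strengthened relaxation. Its loss is at most $(\theta'^2+o(1))\tau$. Let $\theta'\to\theta$ and use Theorem 1. Q.E.D.

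The lower bounds in Theorem 3 follow from Theorem 4.

## 5. Sequentially lifted facets with down-lifting

Roughly, the cut we want says that a solution either leaves appreciable slack in row 1 or makes flips costing $\theta^2\tau$. We must force the lifting procedure to produce it. For this we use a few items outside the core to supply a tight point for each core variable.

The first lemma handles all the remaining variables. It is an exchange argument in the spirit of [1, Lemma 1].

Consider one knapsack row with weights $a_j\le\bar a$, slack $\sigma$, and a partly lifted inequality $\Delta(x)=\alpha_0-\alpha\cdot x\ge0$. For a number $q>0$, write $\Delta=q\sigma+\psi$ on the current face. Releasing a variable fixed at $x^0_j$ adds a term $\gamma_j|x_j-x^0_j|$ to $\psi$, where $|\gamma_j|=|\alpha_j-qa_j|$. For a set $F$ of free variables, put

$$\Lambda=\sum_{j\in F}a_j,\qquad\sigma'(x)=\sigma(x)+\sum_{j\in F}a_jx_j,\qquad B=2q+\sum_{j\in F}|\alpha_j-qa_j|.$$

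**Lemma 7.** *Suppose that for every $v\in[0,\Lambda]$ some subset of $F$ has weight in $[v-2,v]$. Suppose that a 0–1 point $x^0$ of the current face minimizes $\psi$ in each free coordinate outside $F$, and has $\psi(x^0)\le0$ and $\sigma'(x^0)\in[\bar a,\Lambda-\bar a]$. Then the fixed variables can be released in an order for which $|\gamma_j|\le B$ for all of them.*

*Proof.* At any stage, a 0–1 point $x$ of the current face with $\sigma'(x)\in[0,\Lambda]$ can be changed on $F$ into a feasible point of slack at most 2. Validity therefore gives

$$\sigma'(x)\in[0,\Lambda]\ \Longrightarrow\ \psi(x)\ge-B.\tag{8}$$

The point $x^0$ with $j$ flipped has $\sigma'\in[0,\Lambda]$. So every lifting step is defined, and (8), applied after the step, gives $\gamma_j\ge-B$.

Maintain a 0–1 point $x^\circ$ of the current face that minimizes $\psi$ in the free coordinates outside $F$. Initially $x^\circ=x^0$. By definition,

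$$\gamma_j=\max\big(-q\sigma(x)-\psi(x')\big),$$

where $x$ ranges over the feasible points with $j$ flipped, and $x'$ is $x$ with $x_j$ restored. Moving $x'$ toward $x^\circ$, one coordinate outside $F$ at a time, never increases $\psi$. Each such move changes $\sigma'$ by at most $\bar a$.

Consider an up-lifting, and suppose that $\sigma'(x^\circ)\le\Lambda$. Since $\sigma'(x')\ge0$, the walk meets a point covered by (8). Hence $\psi(x')\ge-B$ and $\gamma_j\le B$.

Consider a down-lifting, and suppose that $\sigma'(x^\circ)\ge0$. If $x'$ is feasible, then $q\sigma(x)+\psi(x')\ge\Delta(x')\ge0$. If it is not, then $\sigma'(x')<\Lambda$, and the walk again meets a point covered by (8). So $\gamma_j\le B$.

An up-lifting can only decrease $\sigma'(x^\circ)$, and a down-lifting can only increase it, in each case by at most $\bar a$. While both kinds remain, lift up if $\sigma'(x^\circ)\ge\Lambda/2$ and down otherwise. This keeps $\sigma'(x^\circ)$ in $[0,\Lambda]$. Once only one kind remains, the one-sided condition that it needs is preserved. Q.E.D.

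**The construction.** Fix $0<\theta<\theta'<1$ and an integer $R\ge3$ with $\log_R2<\theta'-\theta$. Put

$$h=\lfloor\log_Rn^{\theta'}\rfloor,\qquad U=R^h,\qquad q=3R\lceil L^5\rceil,\qquad\eta=n^{-(1-\theta')/4}.$$

Multiply row 1 by $3U/\varepsilon$. For the rest of this section, $a_j,t_j,f$ and $\sigma$ are the scalars belonging to this scaled row.

The items whose original data lie in $[\varepsilon/6,\varepsilon]^m\times[0,\bar\lambda_1\varepsilon/12]$ form the *second pool*. They lie outside the core and have $x^0_j=0$. By Chernoff's bound, w.h.p. every interval of length $\eta^2$ in $[0,3U]$ contains at least $1/\eta$ weights from the first pool. The same holds in $[U/2,3U]$ for the second pool. So we may prescribe $O(L^5)$ weights in these ranges, depending on the core and $f$, and find distinct items within $\eta^2$ of them.

An auxiliary item of *type* $(\omega,\kappa)$ has prescribed weight $\omega+\kappa\eta$ and will receive the coefficient $q\omega+\kappa$. We use the following items, together with a reference point $z$.

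| Name | Number | Type | Value in $z$ |
|---|---|---|---|
| fillers | $q+1$ | $(0,1)$ | 1 |
| starter | 1 | $(1,0)$ | 1 |
| steps | one per level $0\le k<h$ | $(R^k,0)$ | 0 |
| rulers | $R$ per level $0\le k<h$ | $(R^k,q/(3R))$ | 1 |
| ballast | $\lceil L^2\rceil$ from each pool | $(U,0)$ | see below |
| links | see below | see below | 1 |

There is one further item $E$, with $z_E=0$ and prescribed weight $e$. Apart from half of the ballast, all these items come from the first pool. Define $e\in[U,2U)$ and an integer $g=O(L)$ by

$$f+\sum_{k<h}R^k+e+gU=-(q-\tfrac12)\eta.$$

Let $z$ have $\lceil L^2\rceil-g$ ballast variables equal to 1. On the non-auxiliary items let $z=x^0$.

Choose $\gamma_E\in[q,q+1)$ with $qe+\gamma_E\in\mathbb Z$, and put $G=q+\gamma_E$. For a core item $j$, put

$$\gamma^\circ_j=\min\Big\{\frac{2qr_j}{\theta^2\tau},\ \frac q3\Big\},$$

and choose $\gamma_j\in[\gamma^\circ_j,\gamma^\circ_j+1)$ with $qt_j-\gamma_j\in\mathbb Z$.

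Introduce an extra index 0, with $t_0=\gamma_0=0$. For $j=0$ and for each core item, define

$$W_j=\lceil e+t_j\rceil,\qquad\varphi_j=W_j-e-t_j,\qquad K_j=G-\gamma_j-q\varphi_j.$$

Then $K_j$ is an integer in $[q/2,2q]$. Write it as a sum of eight integers $\kappa_{j1},\dots,\kappa_{j8}$ in $[q/20,q/3]$. Independently for each $j$, choose residues $\omega_{j1},\dots,\omega_{j8}$ modulo $U$ uniformly at random, subject to their sum being $W_j$. As in additive secret sharing, any seven of them are uniform and independent of the core and $f$.

For each pair $(\omega,\kappa)=(\omega_{jl},\kappa_{jl})$, choose digits $d_k\in\{0,\dots,R-1\}$ with

$$\sum_{k<h}(-1)^{h-k}d_kR^k\equiv\omega\pmod U.$$

They exist because distinct digit strings give distinct residues. Put $s_0=0$, and define $s_{k+1}\in\{1,\dots,U\}$ by

$$s_{k+1}+s_k+d_kR^k\equiv0\pmod U.\tag{9}$$

Then $s_h\equiv\omega$. The *chain* for this pair consists of $h$ links, of types $(s_1,\kappa),\dots,(s_h,\kappa)$. Thus each index has eight chains, and there are $O(L^5)$ auxiliary items in all.

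Let $\Phi$ be the face of the cube on which the core and auxiliary variables are free and all others agree with $x^0$. Let $y$ denote the core flips. On $\Phi$ define

$$W(x)=\sum_d\omega_d(z_d-x_d),\qquad\kappa(x)=\sum_d\kappa_d(1-x_d),\qquad\tilde\sigma(x)=W(x)-ex_E-t\cdot y,$$

where $d$ runs over the auxiliary items other than $E$. By the choice of $e$,

$$\sigma(x)=\tilde\sigma(x)+\eta\big(\kappa(x)-q+\tfrac12\big)+o(\eta).\tag{10}$$

In particular $|\sigma-\tilde\sigma|\le\eta'$, where $\eta'=\eta L^{11}$. The inequality we aim for is $\Delta\ge0$, where

$$\Delta(x)=q\tilde\sigma(x)+\operatorname{cost}(x)-G,\qquad\operatorname{cost}(x)=\kappa(x)+\gamma_E(1-x_E)+\gamma\cdot y.\tag{11}$$

By the choice of $\gamma_E$ and the $\gamma_j$, the function $\Delta$ is integral at 0–1 points.

**Lemma 8.** *W.h.p. all $\varphi_j$ lie in $(\eta',1-\eta')$, and $\Delta\ge0$ at every 0–1 point of $\Phi$ that satisfies row 1.*

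*Proof.* In the reference model, $e$ and the $t_j$ are independent, with densities $O(1/U)$ on intervals of length $O(U)$. Each $\varphi_j$ therefore misses the stated interval with probability $O(\eta')$. So the first assertion is typical.

Let $x$ be a feasible 0–1 point of $\Phi$. If $\operatorname{cost}(x)\ge G$, then $\Delta(x)\ge-q\eta'>-1$, and hence $\Delta(x)\ge0$. Assume that $\operatorname{cost}(x)<G$.

Call a core index *active* if it is flipped. Call 0 active if $y=0$ and $x_E=1$. Call an index *served* if each of its eight chains has a link with $x_d=0$.

(a) Suppose that no index is active. Then $\tilde\sigma=W$ and $\Delta=qW+\kappa-q$. By (10), either $W\ge1$, or $W=0$ and $\kappa\ge q$. In both cases $\Delta\ge0$.

(b) Suppose that there are active indices and all are served. With its chains, each contributes at least

$$\gamma_j+K_j\ge\gamma_E\ge G/2$$

to the cost. So exactly one index $j$ is active, and $x_E=1$. Then $\tilde\sigma=W-W_j+\varphi_j$, and feasibility forces $W\ge W_j$. Hence

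$$\Delta\ge q\varphi_j+\gamma_j+K_j-G=0.$$

(c) Suppose that some active index $j$ is not served. We show that typically no such point of cost less than $G$ has $\tilde\sigma\in[-1,3]$. Feasibility then gives $\tilde\sigma>3$, and so $\Delta>3q-G>0$.

The *pattern* of $x$ consists of $y$ and the values of the auxiliary variables other than the fillers and ballast. Auxiliary items are here labelled by their positions in the construction. The pattern determines which indices are active and which are served. Together with the data, it determines $\tilde\sigma$ modulo $U$.

Since the cost is less than $2q+1$, only $O(1)$ rulers and links are 0. At most six flipped core items have $\gamma^\circ_i=q/3$, and the other flips have total reduced cost at most $(\theta^2+o(1))\tau$. By Lemma 3(i), the patterns lie in a list that depends only on the $r_i$ and has size at most $2^hn^{\theta+o(1)}$.

Fix a pattern, and let $I$ be its set of served indices, so that $|I|=O(1)$. For every index, condition on seven of its residues. For an unserved index, choose these to include all its chains that have a link equal to 0. This conditioning does not change the law of $(e,t)$. The value of $W$ modulo $U$ is now a function of the numbers $e+t_i$, $i\in I$.

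If $j\ne0$, condition also on $e$ and on all $t_i$ with $i\ne j$. Then $\tilde\sigma$ is congruent to a constant minus $t_j$. It lies in $[-1,3]$ modulo $U$ with probability $O(1/U)$.

If $j=0$, then $\tilde\sigma=W-e$. The vector $\big(e,(e+t_i)_{i\in I}\big)$ has density $O(U^{-1-|I|})$ on a box of side $O(U)$. Integrating first over $e$ gives the same bound.

The total failure probability is at most $2^hn^{\theta+o(1)}/U\le n^{-c}$, by the choice of $R$. These events involve only the core, $f$ and the random residues, and not the actual weights of the auxiliary items. So Lemma 2 applies. Q.E.D.

**Lemma 9.** *Under the conclusions of Lemma 8, the inequality $\Delta\ge0$ is obtained on $\Phi$ by sequential lifting of a minimal cover.*

*Proof.* Let $S$ consist of two fillers. Fix the other $q-1$ fillers at 0, and fix every remaining variable at its value in $z$. By (10), $S$ is a minimal cover of the restricted row. On this face $\Delta=1-\sum_{d\in S}x_d$.

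Since $\Delta\ge0$ is valid, it suffices to give for each variable in turn a feasible point with $\Delta=0$, in which that variable is flipped and all later ones keep their fixed values. Such a point forces the lifting coefficient to be the one in $\Delta$.

First release the other fillers. For each, use the point in which it is the only filler equal to 1.

From then on, any point with no active index, $W=0$ and $\kappa\le q$ can be made feasible and tight by removing fillers until $\kappa=q$. Call this *padding*. We describe the remaining points by their changes from $z$, in the order of release.

1. *The starter.* Remove it. Then $W=1$ and $\kappa=0$.
2. *Steps and rulers, level by level.* For the step of level 0, insert it, remove the starter, and pad. For the step of level $k>0$, insert it, remove the $R$ rulers of level $k-1$, and pad. For a ruler of level $k$, remove it, insert the step of level $k$, and pad.
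3. *Ballast.* For an item fixed at 0, insert it, remove the $R$ rulers of level $h-1$, and pad. Then, for an item fixed at 1, exchange it with one of the former, and pad. From now on the ballast can change $W$ by any bounded multiple of $U$, at no cost.
4. *Links, in order along each chain.* For link $k+1$, remove it, link $k$ if $k\ge1$, and $d_k$ rulers of level $k$. By (9), the ballast can restore $W=0$. Since $\kappa\le2q/3+q/3$, we can pad.
5. *The item $E$, and then the core.* Take $j=0$ for $E$. Set $x_E=1$, flip item $j$ if $j\ne0$, and remove the last link of each chain of $j$. Use the ballast to make $W=W_j$. Then $\tilde\sigma=\varphi_j>\eta'$, so the point is feasible, and $\Delta=q\varphi_j+\gamma_j+K_j-G=0$.

This releases every free variable of $\Phi$. Q.E.D.

*Proof of Theorem 4.* Apply Lemma 7 to the inequality of Lemma 9, with $\bar a=3U/\varepsilon$ and with $F$ consisting of the starter, steps, rulers and ballast. We check the hypotheses.

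The numbers $\omega_d$, $d\in F$, have every integer between 0 and their total as a subset sum. The actual weight of a subset differs from the sum of its $\omega_d$ by $o(1)$. Also

$$\Lambda=2L^2U+O(U),\qquad\sigma'(x^0)=L^2U+O(LU).$$

Flipping a filler or link away from $x^0$ increases $\psi=\Delta-q\sigma$ by $\kappa_d+o(1)>0$. Flipping $E$ increases it by $\gamma_E+o(1)$, and flipping a core item increases it by $\gamma_j\ge0$. Finally, $\psi(x^0)=-G+o(1)$ by (10) and (11). So the lemma applies, with

$$B=2q+hq/3+o(1)\le qL.$$

We obtain a general lifted cover facet of $P_1$. In terms of the flips of all $n$ variables, it reads

$$q\sigma(x)+\sum_{j=1}^n\gamma'_jy_j\ge G-o(1),\tag{12}$$

where $\gamma'_j=\gamma_j$ on the core and $|\gamma'_j|\le qL$ everywhere. Its coefficients in $x$ are integers of absolute value at most $q\bar a+qL=n^{\theta'+o(1)}$.

Multiply (12) by $\mu=\theta^2\tau/(2q)$, and compare its terms with those of the loss.

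* The original slack of row 1 has coefficient $O(\tau U)=o(1)$, which is less than $\lambda_1$.
* Outside the core, $\mu\gamma'_j=O(L^3/n)$, which is less than $r_j$.
* On the core, $\mu\gamma'_j\le r_j+\mu$, and the core has $O(L^4)=o(q)$ items.

Hence every point of the linear relaxation that satisfies (12) has

$$\operatorname{loss}(x)\ge\mu\big(G-o(q)\big)=(1-o(1))\,\theta^2\tau.$$

By (4) and Theorem 1, the facet has share at least $\theta^2/m^2-o(1)$. To finish, take $\theta<\theta'$ below the exponent prescribed in the theorem and arbitrarily close to it. Q.E.D.

**Remark 1.** The construction uses the data, an optimal dual solution of the relaxation and the random residues. It does not use a solution of (1). All coefficients are integers bounded by $n$, so each lifting problem is solved by dynamic programming over objective values. The facet is thus found with polynomially many arithmetic operations.

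**Remark 2.** The lifting order above changes direction an unbounded number of times. Implementations such as [8] change direction only twice. Theorem 3 bounds the share of their cuts by $1/m^2+o(1)$, but we have not determined it. Our error terms also decrease slowly, so the theorems give limits and not estimates for instances of moderate size.

## REFERENCES

[1] E. Balas and E. Zemel, *Facets of the knapsack polytope from minimal covers*, SIAM J. Appl. Math., 34 (1978), pp. 119–148.

[2] S. Borst, D. Dadush, S. Huiberts and S. Tiwari, *On the integrality gap of binary integer programs with Gaussian data*, Math. Programming, 197 (2023).

[3] W.-K. Chen and Y.-H. Dai, *On the complexity of sequentially lifting cover inequalities for the knapsack polytope*, Sci. China Math., 64 (2021), pp. 211–220.

[4] H. Crowder, E. L. Johnson and M. Padberg, *Solving large-scale zero-one linear programming problems*, Operations Res., 31 (1983), pp. 803–834.

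[5] S. S. Dey, Y. Dubey and M. Molinaro, *Branch-and-bound solves random binary IPs in poly(n)-time*, Math. Programming, 200 (2023).

[6] M. E. Dyer and A. M. Frieze, *Probabilistic analysis of the multidimensional knapsack problem*, Math. Operations Res., 14 (1989), pp. 162–176.

[7] A. V. Goldberg and A. Marchetti-Spaccamela, *On finding the exact solution of a zero-one knapsack problem*, Proc. 16th ACM Symposium on Theory of Computing, 1984, pp. 359–368.

[8] Z. Gu, G. L. Nemhauser and M. W. P. Savelsbergh, *Lifted cover inequalities for 0-1 integer programs: Computation*, INFORMS J. Comput., 10 (1998), pp. 427–437.

[9] Z. Gu, G. L. Nemhauser and M. W. P. Savelsbergh, *Lifted cover inequalities for 0-1 integer programs: Complexity*, INFORMS J. Comput., 11 (1999), pp. 117–123.

[10] G. H. Hardy and S. Ramanujan, *Asymptotic formulae in combinatory analysis*, Proc. London Math. Soc. (2), 17 (1918), pp. 75–115.

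[11] B. Hunsaker and C. A. Tovey, *Simple lifted cover inequalities and hard knapsack problems*, Discrete Optim., 2 (2005), pp. 219–228.

[12] K. Kaparis and A. N. Letchford, *Separation algorithms for 0-1 knapsack polytopes*, Math. Programming, 124 (2010), pp. 69–91.

[13] G. S. Lueker, *On the average difference between the solutions to linear and integer knapsack problems*, Applied Probability–Computer Science: The Interface, Vol. I, Birkhäuser, Boston, 1982, pp. 489–504.

[14] G. L. Nemhauser and L. A. Wolsey, *Integer and Combinatorial Optimization*, John Wiley, New York, 1988, Chap. II.2.

[15] M. W. Padberg, *A note on zero-one programming*, Operations Res., 23 (1975), pp. 833–837.

[16] V. N. Vapnik and A. Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory Probab. Appl., 16 (1971), pp. 264–280.
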